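# The Price of Separable Regularization in MKL: Hierarchical MAP versus Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most regularizers for multiple kernel learning (MKL) are sums of one term per kernel. Tomioka and Suzuki showed that empirical Bayesian MKL instead uses a nonseparable log-determinant regularizer. We determine how much accuracy separability can cost. We construct overlapped linear kernels on $N$ samples and draw the target from a Gaussian process on these kernels. Every stationary point of the marginal likelihood then has total squared error $O(\sqrt N)$. Hierarchical MAP estimation with any separable hyper-prior has error $\Omega(N)$, the order of the unprocessed data. This holds for the global minimizers of nonconvex regularizers, even under oracle tuning. We then find the exact worst case. For $M$ kernels and targets of log-determinant complexity at most $D$, where $\log^2(eM)\le D\le N$, the best separable regularizer has error of order
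$$\min\Big\{\frac{\sqrt M\,D}{\log (eM)},\ \frac{D^2}{\log^2 (eD)},\ N\Big\}.$$
A log-determinant regularizer always achieves $O(D\log(eM))$.

## 1 Introduction

The candidate representations in a learning problem usually overlap. Several descriptors of an image may be computed from the same pixels, and several groups of genes may contain the same core set. Once one such representation is in the model, a second one adds few degrees of freedom. A method that charges for each representation separately pays for the shared part many times. It is not obvious that this matters, because the individual charges can be adjusted.

We study this question for multiple kernel learning (MKL), in which nonnegative weights $d_1,\dots,d_M$ on $M$ kernels are learned from data (Lanckriet et al., 2004; Bach et al., 2004). Tomioka and Suzuki (2010) related regularizers on the weights to regularizers on the block norms. The models in their summary table, including $\ell_p$-norm MKL and Elastic-net MKL, are *separable*: they have one term per kernel. They interpreted separable kernel-weight regularization as hierarchical maximum a posteriori (MAP) estimation. They also showed that maximizing the marginal likelihood corresponds to a nonseparable log-determinant regularizer, and asked for a finer understanding of it. In their experiments the separable models did better. Can a well-chosen separable regularizer always take the place of the log-determinant?

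Earlier comparisons do not settle this. For rank-one kernels, Wipf and Nagarajan (2008) and Wipf et al. (2011) showed that nonseparability can remove local minima that separable penalties retain. Nickisch and Seeger (2011) compared the MAP and marginal likelihood objectives, and Aravkin et al. (2014) compared empirical Bayes with the group lasso. Logarithmic losses are known for coordinatewise rules (Cai, 2008) and for the lasso under group sparsity (Lounici et al., 2011). Celentano and Montanari (2022) and Tan et al. (2026) gave limits for convex penalties.

The closest result is due to Zhang et al. (2017). They constructed a sparse regression problem in which every separable penalty has a *local* minimizer with polynomially suboptimal prediction error. Their bound covers global minimizers when the penalty is convex. It cannot do so in general, because $\ell_0$ regularization attains the fast rate in their setting.

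Our first contribution is a polynomial lower bound for the *global* minimizers of all separable regularizers, convex or not. To our knowledge it is the first such bound. The regularizer may differ from kernel to kernel and may be tuned with knowledge of the truth. On the same problem, empirical Bayesian MKL without any tuning attains the optimal order of error at every stationary point.

Our second contribution is a matching upper bound for arbitrary kernels. It determines the worst-case error of separable MKL up to absolute constants. The main step shows that removing one subspace of moderate dimension controls the overlap in all kernel combinations of bounded log-determinant at once.

Section 2 defines the estimators. Section 3 gives the example that separates them. Section 4 proves that the example is extremal, and Section 5 discusses the scope of the results.

## 2 Separable and empirical Bayesian MKL

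We first fix the model, and then describe the two kinds of estimator. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1 Fixed kernel combination

We observe $y=f^*+\xi\in\mathbb R^N$, where $\xi\sim\mathcal N(0,I)$. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^*\|^2$. In particular, $\hat f=y$ has risk $N$.

Let $K_1,\dots,K_M$ be positive semidefinite Gram matrices. We put $\|u\|_K^2=u^\top K^{+}u$ for $u$ in the range of $K$, and a component $f_m$ always lies in the range of $K_m$. For $d\in\mathbb R_+^M$, define
$$K(d)=\sum_m d_mK_m,\qquad S(d)=K(d)(I+K(d))^{-1},$$
$$Q_u(d)=u^\top(I+K(d))^{-1}u,\qquad \ell(d)=\log\det(I+K(d)).$$
The function $\ell$ is nondecreasing, concave and subadditive, and $\operatorname{tr}S(d)\le\ell(d)$. By the formula for the norm of a sum of kernels (Aronszajn, 1950),
$$Q_u(d)=\min_{f}\big(\|u-f\|^2+\|f\|^2_{K(d)}\big)=\min_{f_1,\dots,f_M}\Big(\Big\|u-\sum_mf_m\Big\|^2+\sum_m\frac{\|f_m\|_{K_m}^2}{d_m}\Big).\tag{1}$$
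Here $0/0=0$, and the minimizing $f$ is $S(d)u$. A kernel-weight regularizer $h$ therefore gives the estimator
$$\hat d\in\operatorname*{argmin}_{d\ge0}\big(Q_y(d)+h(d)\big),\qquad \hat f=S(\hat d)y.\tag{2}$$

### 2.2 Separable regularization

Let $\mathcal G$ be the set of nondecreasing functions $[0,\infty]\to[0,\infty]$ that vanish at zero. Fix $g_1,\dots,g_M\in\mathcal G$. They may depend on the kernels and on the class or distribution of the targets.

We call an estimator $\hat f=\sum_m\hat f_m$ **separable** if, for every outcome, there is $\psi\in\mathcal G$ such that $(\hat f_m)$ is a global minimizer of
$$\Big\|y-\sum_mf_m\Big\|^2+\sum_m G_m\big(\|f_m\|_{K_m}^2\big),\qquad G_m=\psi\circ g_m.\tag{3}$$
The function $\psi$ represents tuning, and it may depend on both $y$ and $f^*$. We call the estimator **concave separable** if every $G_m$ is concave as a function of the *squared* norm.

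**Example 1 (Hierarchical MAP).** Let each $h_m$ be bounded below and not identically $+\infty$. Minimize
$$\Big\|y-\sum_mf_m\Big\|^2+C\sum_m\Big(\frac{\|f_m\|^2_{K_m}}{d_m}+h_m(d_m)\Big)$$
over the components and the weights. Eliminating $d$ gives (3), with
$$\psi(x)=Cx,\qquad g_m(x)=\inf_{t\ge0}\big(x/t+h_m(t)\big)-\inf h_m.$$
The estimator is thus concave separable, however $C>0$ is chosen.

This is the model of Tomioka and Suzuki (2010, Section 3), with a different hyper-prior allowed for each kernel. For $C=1$ it is (2) with $h=\sum_mh_m$.

**Example 2 (A common penalty of arbitrary shape).** Let $g_m(x)=x$. Then the entire penalty $\psi$ may be chosen after seeing the data. This covers block $q$-norm MKL, Elastic-net MKL, and the group versions of SCAD, MCP and $\ell_0$, with all their parameters tuned.

### 2.3 Empirical Bayesian MKL

Empirical Bayesian MKL is (2) with $h=\ell$. Write $\alpha=(I+K(d))^{-1}y=y-S(d)y$. A vector $d\ge0$ is a **stationary point** of its objective if
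$$\alpha^\top K_m\alpha\le\operatorname{tr}\big((I+K(d))^{-1}K_m\big)\quad\text{for all }m,\text{ with equality when }d_m>0.\tag{4}$$

We measure the complexity of a target by the optimal value of this objective on noiseless data:
$$\Gamma(f^*)=\min_{d\ge0}\big(Q_{f^*}(d)+\ell(d)\big).$$
By (1), $\Gamma$ is the smallest sum of approximation error, squared RKHS norm and log-determinant that a kernel combination can achieve.

## 3 An example that separates the two approaches

In this section we define the kernels, bound the risk of separable estimators from below, and bound the risk of empirical Bayesian MKL from above.

### 3.1 The kernels

**Example 3 (Overlapped linear kernels).** Let $s\le n$ be positive integers. Divide $N=s(n+s)$ coordinates into $s$ *clusters*. Cluster $a$ has $n$ *shared* coordinates, spanning a space $V_a$, and $s$ *private* coordinates $e_{a,1},\dots,e_{a,s}$. The $M=s^2$ kernels are the orthogonal projections
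$$K_{a,i}=P_{V_a}+e_{a,i}e_{a,i}^\top .$$

These are the kernels of the overlapped group lasso (Jacob et al., 2009) with an identity design. The choice of group weights for that method is discussed by Obozinski et al. (2011), and our lower bound covers every choice made before seeing $y$. Since $\|f_m\|_{K_m}=\|f_m\|$ here, it also covers penalties that combine the empirical norm with the RKHS norm (Koltchinskii and Yuan, 2010; Suzuki et al., 2011).

Both (3) and the empirical Bayesian objective decompose over the clusters. When we work in one cluster, we drop the index $a$. Then $y,f^*,\xi,\hat f$ denote restrictions to that cluster, and $y=(z,y_1,\dots,y_s)$ with $z\in V$. The private coordinates of $f^*$ and $\xi$ are $\theta_i$ and $\xi_i$.

### 3.2 Lower bound for separable regularization

Set
$$\varepsilon=1/2000,\qquad r=\varepsilon\sqrt n.$$
Given $\psi$, call a cluster *cheap* if $G_i(r^2)\le\varepsilon n$ for at least one of its kernels. Otherwise call it *expensive*. A cheap cluster fits the noise in its shared coordinates.

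**Lemma 1.** *In a cheap cluster with $\|z\|\ge0.9\sqrt n$ and $\|y\|\le2\sqrt n$, every minimizer of (3) satisfies $\|\hat f\|\ge r/8$.*

**Proof.** Give the cheap kernel the component $rz/\|z\|$, and set the other components to zero. Relative to the zero solution, the objective decreases by at least
$$2r\|z\|-r^2-\varepsilon n\ge\varepsilon n/2.$$
The penalty is nonnegative, so the decrease achieved by the minimizer is at most $2\langle y,\hat f\rangle\le4\sqrt n\|\hat f\|$. ∎

An expensive cluster misses most signals of size about $r$ in its private coordinates. Write the components of a minimizer as $\hat f_i=v_i+c_ie_i$, with $v_i\in V$. Call $i$ *visible* if $3r\le|\theta_i|\le9r$ and $|\xi_i|\le r$.

**Lemma 2.** *In an expensive cluster, let $B$ be the set of visible $i$ with $|c_i-\theta_i|\le r$. Then*
$$|B|\le\frac{2\|z\|^2}{\varepsilon n}.$$
*If the functions $G_i$ are concave, then also*
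$$|B|\le\max\Big\{1,\ \|z\|\sqrt{\frac{6}{\varepsilon n}}\Big\}.$$

**Proof.** For $i\in B$ we have
$$|c_i|\ge2r\ge|y_i-c_i|,\qquad y_i^2\le100r^2\le\varepsilon n/2,\qquad G_i(\|\hat f_i\|^2)>\varepsilon n.\tag{5}$$
Set every $v_j$ to zero, and set $c_i=0$ for $i\in B$. By monotonicity, the penalty decreases by at least $|B|\varepsilon n$. The loss increases by at most $\|z\|^2+|B|\varepsilon n/2$. Optimality gives the first bound.

Now suppose that the $G_j$ are concave and $|B|\ge2$. For each $j$ with $\hat f_j\ne0$, let $\omega_j\ge0$ be a supergradient of $G_j$ at $\|\hat f_j\|^2$. Replacing $G_j$ by the corresponding tangent line gives an upper bound on the objective that is exact at the minimizer. The same point therefore minimizes this upper bound. Differentiating in $v_j$ and $c_j$ gives
$$\omega_jv_j=\beta:=z-\sum_kv_k,\qquad \omega_jc_j=y_j-c_j.\tag{6}$$
By (5) and (6), $\omega_j\le1$ for $j\in B$.

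Take $i\in B$ and $j\ne i$ with $\hat f_j\ne0$. Delete $\hat f_i$ and add $v_i$ to $v_j$. The fit in $V$ is unchanged, the loss increases by at most $\varepsilon n/2$, and the penalty of kernel $i$ decreases by more than $\varepsilon n$. Optimality and (6) imply
$$\frac{\varepsilon n}{2}\le\omega_j\big(2\langle v_j,v_i\rangle+\|v_i\|^2\big)=(2\omega_i+\omega_j)\|v_i\|^2.\tag{7}$$

Since $|B|\ge2$, a suitable $i$ exists for every $j$ with $\hat f_j\ne0$. The inequality in (7) then shows that all these $\omega_j$ are positive. By (6), every $v_j$ is a nonnegative multiple of $\beta$. As $z=\beta+\sum_jv_j$, we get $\sum_j\|v_j\|\le\|z\|$.

Finally, taking both $i$ and $j$ in $B$ in (7) gives $\|v_i\|^2\ge\varepsilon n/6$. Summing $\|v_i\|$ over $i\in B$ proves the second bound. ∎

Tuning cannot avoid both failures, because it does not change the order of the clusters by cost.

**Theorem 3.** *There is an absolute constant $s_0\geq 2$ such that the following holds in Example 3 whenever $n\ge s\ge s_0$. Choose a cluster $a$ uniformly at random.*

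*(a) If $f^*=4r\sum_ie_{a,i}$, then every separable estimator has risk $\gtrsim sn$.*

*(b) Let $s=n$. Put $d^*_{a,i}=16r^2$ for all $i$, and set all other weights to zero. If $f^*\sim\mathcal N(0,K(d^*))$, then every concave separable estimator has risk $\gtrsim n^2$.*

*In both cases the risk is averaged over $f^*$.*

**Proof.** Let $\gamma_b=\min_ig_{b,i}(r^2)$, and number the clusters so that $\gamma_1\le\dots\le\gamma_s$. This order is deterministic. Cluster $b$ is cheap exactly when $\psi(\gamma_b)\le\varepsilon n$, so the cheap clusters form an initial segment for every $\psi$.

Condition on any value $a>s/2$. Such values have total probability at least $1/2$. By the law of large numbers, each of the following events has probability tending to one as $s_0\to\infty$, uniformly in $n\ge s\ge s_0$.

1. At least $s/4$ of the clusters $b\le s/2$ satisfy the two norm conditions of Lemma 1. These clusters contain only noise.
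2. At least $0.4s$ indices in cluster $a$ are visible. In case (b) this uses $\mathbb P(0.75\le|Z|\le2.25)>0.42$ for a standard normal $Z$.
3. In cluster $a$, we have $\|z\|^2\le2n$ in case (a) and $\|z\|^2\le17\varepsilon^2n^3$ in case (b). In the latter case, the coordinates of $z$ are independent with variance $1+16\varepsilon^2n^2$.

None of these events involves $\psi$. Suppose that all three occur.

If cluster $a$ is cheap, then so is every cluster $b\le s/2$. By Lemma 1, the squared error is at least $(s/4)(r/8)^2$.

If cluster $a$ is expensive, Lemma 2 gives $|B|\le4/\varepsilon$ in case (a), and $|B|\le\max\{1,\sqrt{102\varepsilon}\,n\}$ in case (b). Both bounds are at most $s/4$ when $s_0$ is large. Hence at least $0.15s$ private coordinates have error larger than $r$.

In either case the squared error is at least $sr^2/256=\varepsilon^2sn/256$. ∎

### 3.3 Upper bound for empirical Bayesian MKL

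In one cluster, put $t=\sum_id_i$. Then
$$\ell(d)=n\log(1+t)+\sum_i\log(1+d_i),$$
so the shared coordinates are charged only once. Condition (4) becomes
$$\frac{\|z\|^2}{(1+t)^2}+\frac{y_i^2}{(1+d_i)^2}\le\frac n{1+t}+\frac1{1+d_i},\quad\text{with equality when }d_i>0.\tag{8}$$

**Lemma 4.** *Suppose that $F=\|f^*\|^2\le n/100$ in a cluster. Then any measurable choice of stationary point satisfies $\mathbb E\|\hat f-f^*\|^2\lesssim1+F$ in that cluster.*

**Proof.** Let $p=t/(1+t)$. Since $d_i\le t$, we have $\|\hat f\|\le p\|y\|$. Multiplying (8) by $d_i$ and summing gives
$$np\le p(1-p)\|z\|^2+\sum_i\frac{d_iy_i^2}{(1+d_i)^2}\le\frac{\|y\|^2}4.\tag{9}$$

Suppose that $\|y\|^2\le3n$. Then $p\le3/4$, and so $t\le4p$. The sum in (9) is therefore at most $4p\max_iy_i^2$. If $p>0$, dividing by $p$ gives $n\le(1-p)\|z\|^2+4\max_iy_i^2$. Thus, whether or not $p>0$,
$$np\le X:=(\|z\|^2-n)_++4\max_iy_i^2,\qquad \|\hat f\|^2\le3X^2/n.$$
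We have $\mathbb E(\|z\|^2-n)^2\le2n+4F+F^2$ and $\mathbb E\sum_iy_i^4\le8F^2+24s$. Hence
$$\mathbb EX^2/n\lesssim1+F^2/n\lesssim1+F.$$

The event $\|y\|^2>3n$ requires $\|\xi\|>1.63\sqrt n$, while $\mathbb E\|\xi\|\le\sqrt{2n}$. By Gaussian concentration its probability is at most $e^{-n/50}$. By $\|\hat f\|\le\|y\|$ and the Cauchy–Schwarz inequality, it contributes $\lesssim ne^{-n/100}\lesssim1$ to $\mathbb E\|\hat f\|^2$. The claim follows from $\|\hat f-f^*\|^2\le2\|\hat f\|^2+2F$. ∎

**Theorem 5.** *Consider empirical Bayesian MKL in Example 3.*

*(a) For every $f^*$, any global minimizer has risk $\lesssim\Gamma(f^*)+s$.*

*(b) In the setting of Theorem 3(b), any measurable choice of stationary point has risk $\lesssim n$.*

**Proof.** (a) The complexity $\Gamma$ is additive over clusters, so it suffices to prove the bound $\lesssim\Gamma(f^*)+1$ in one cluster. There $K(d)\preceq tI$. With $F=\|f^*\|^2$, this gives
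$$\Gamma(f^*)\ge\min_{t\ge0}\Big(\frac F{1+t}+n\log(1+t)\Big)\ge\frac12\min\{F,n\}.$$
If $F\le n/100$, Lemma 4 applies. Otherwise $n\lesssim\Gamma(f^*)$, and global optimality gives
$$\|y-\hat f\|^2\le Q_y(\hat d)\le\Gamma(y)\le2\Gamma(f^*)+2\|\xi\|^2.$$
Since $\mathbb E\|\xi\|^2\le2n$, the risk in this cluster is $\lesssim\Gamma(f^*)$.

(b) By Lemma 4, the $n-1$ inactive clusters contribute $\lesssim n$ in total. In the active cluster, (8) gives $1+t\ge\|z\|/\sqrt{n+1}$. Summing (8) over $i$ then yields
$$\|y-\hat f\|^2\le\frac{n^2}{1+t}+n\le\frac{n^2\sqrt{n+1}}{\|z\|}+n.$$
The inverse moment of a chi-squared variable gives
$$\mathbb E\|z\|^{-1}\le\big((n-2)(1+16\varepsilon^2n^2)\big)^{-1/2}.$$
Hence $\mathbb E\|y-\hat f\|^2\lesssim n$. Together with $\mathbb E\|\xi\|^2=2n$, this proves the claim. ∎

**Corollary 6 (Hierarchical MAP versus empirical Bayes).** *In the setting of Theorem 3(b), where $N=2n^2$, every stationary point of empirical Bayesian MKL has risk $\lesssim\sqrt N$. No estimator has risk of smaller order. Every hierarchical MAP estimator in Example 1 has risk $\gtrsim N$, even if $C$ depends on $y$ and $f^*$.*

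**Proof.** The first and last claims follow from Theorems 5(b) and 3(b). For the second, the Bayes risk with $d^*$ known is $\operatorname{tr}S(d^*)$. This is at least $n$ once $16r^2\ge1$, which holds for large $s_0$. ∎

Empirical Bayesian MKL uses no hyper-prior here. In particular, it is not told that the kernels of a cluster are active together.

## 4 The exact price of separability

We now show that no family of kernels is worse than Example 3. We first study how effective dimensions add up, then give an oracle inequality, and finally combine the two.

### 4.1 Effective dimension and overlap

For a positive semidefinite $K$ with eigenvalues $\lambda_j$, define
$$\nu(K)=\sum_j\min\{\lambda_j,1\}=\min_W\big(\dim W+\operatorname{tr}(P_{W^\perp}K)\big).\tag{10}$$
The minimum is over subspaces, and the equality follows from Ky Fan's principle. The second expression shows that $\nu$ is monotone and subadditive. We also have $\operatorname{tr}S(d)\le\nu(K(d))$. If $P$ is the projection onto $U^\perp$, then
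$$\nu(PKP)\le\nu(K)\le\dim U+\nu(PKP).\tag{11}$$
The first inequality follows from eigenvalue interlacing. For the second, add $U$ to an optimal subspace for $PKP$.

For $\Lambda>0$, concavity gives $\min\{\lambda/\Lambda,1\}\le\log(1+\lambda)/\log(1+\Lambda)$. Thus, if $\ell(d)\le D$ and $q=D/\log(1+\Lambda)$, then
$$\nu(K(d)/\Lambda)\le q.\tag{12}$$
By (10), some $W$ satisfies $\dim W\le q$ and $\operatorname{tr}(P_{W^\perp}K(d))\le\Lambda q$. Using this same $W$ for every $d_mK_m$, we obtain
$$\sum_m\big(\nu(d_mK_m)-q\big)_+\le\Lambda q.\tag{13}$$

The next lemma is the main step. The factor $\sqrt M$ and the use of a greedy covering have analogues in the approximation of set functions (Goemans et al., 2009; Badanidiyuru et al., 2012).

**Lemma 7 (A common subspace).** *For any kernels and any $D>0$, there is a subspace $U$ with the following property. If $P$ is the projection onto $U^\perp$, then every $d$ with $\ell(d)\le D$ satisfies*
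$$\dim U+\sum_m\nu(d_mPK_mP)\lesssim\frac{\sqrt M\,D}{\log(eM)}.$$

**Proof.** Put
$$\Lambda=2M^{1/4},\qquad q=D/\log(1+\Lambda),\qquad \nu_m(t)=\min\{\nu(tK_m),q\}.$$
Start with $b=0\in\mathbb R^M$. Suppose that some $d$ with $\ell(d)\le D$ satisfies
$$\sum_{m:\,d_m>\Lambda b_m}\nu_m(d_m)>\sqrt M\,q.\tag{14}$$
Charge $\nu_m(d_m)$ to each kernel in this sum, and replace $b$ by the coordinatewise maximum of $b$ and $d$. Repeat as long as possible.

To bound the number of rounds, we use the inequality
$$\sum_{j\ge1}\min\{\lambda\Lambda^{-j},1\}\le\frac{4\log(1+\lambda)}{\log(1+\Lambda)}.\tag{15}$$
For $\lambda\le\Lambda$, the left side is at most $2\lambda/\Lambda$, and (15) follows from concavity. For $\lambda>\Lambda$, the left side is at most $\log\lambda/\log\Lambda+2$, and (15) follows from $\Lambda^2\ge1+\Lambda$.

The successive weights at which kernel $m$ is charged grow by a factor larger than $\Lambda$. Let $t$ be the latest one, so that $\log\det(I+tK_m)\le D$. By (15), the total charge to this kernel is at most
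$$q+\sum_{j\ge1}\nu(\Lambda^{-j}tK_m)\le5q.$$
The procedure therefore stops after at most $5\sqrt M$ rounds. By subadditivity, $\ell(b)\le5\sqrt M D$.

Let $U$ be spanned by the eigenvectors of $K(b)$ with eigenvalue larger than $\Lambda$. Then $\dim U\le5\sqrt M q$ and $PK(b)P\preceq\Lambda I$.

Now fix $d$ with $\ell(d)\le D$. Let $K'$ be the sum of $d_mK_m$ over the indices with $d_m\le\Lambda b_m$. Then $PK'P\preceq\Lambda^2I$. By (11) and (12), these indices contribute at most
$$\operatorname{tr}(PK'P)=\Lambda^2\nu(PK'P/\Lambda^2)\le\Lambda^2\nu(K(d)/\Lambda)\le4\sqrt M\,q.$$
For the remaining indices, (14) fails because the procedure has stopped. By (11) and (13), they contribute at most $\sqrt M q+\Lambda q\le3\sqrt M q$. Finally, $q\lesssim D/\log(eM)$. ∎

We also need to reduce the number of active kernels. The following lemma is a one-sided form of the sparsification theorem of Batson et al. (2012). See de Carli Silva et al. (2016) for summands of higher rank, and Cohen et al. (2016) for bounds in terms of effective dimension. A proof is included in Appendix A.

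**Lemma 8.** *Let $d\ge0$ and $k=\lceil6\operatorname{tr}S(d)\rceil$. There is $d'\ge0$ with at most $k$ nonzero entries such that*
$$I+K(d)\preceq2(I+K(d')),\qquad \ell(d')\le\ell(d)+k.$$

### 4.2 An oracle inequality

The argument in this subsection follows the usual method for penalized model selection (Barron et al., 1999).

**Lemma 9.** *The estimator (2) satisfies, for every $d$ with $h(d)<\infty$,*
$$\|\hat f-f^*\|^2\le3Q_{f^*}(d)+2h(d)+2\big(4\xi^\top S(\hat d+d)\xi-h(\hat d)\big).\tag{16}$$
*If $h$ is finite exactly on a finite set $\mathcal T$, then*
$$\mathbb E\|\hat f-f^*\|^2\le3Q_{f^*}(d)+2h(d)+32\log\sum_{u\in\mathcal T}\exp\Big(\frac{\operatorname{tr}S(u+d)}2-\frac{h(u)}{16}\Big).\tag{17}$$

**Proof.** Put $f_d=S(d)f^*$, $\Delta=\hat f-f_d$, $Q=Q_{f^*}(d)$ and $E=\|\hat f-f^*\|^2+\|\hat f\|^2_{K(\hat d)}$. Comparing $(\hat f,\hat d)$ with $(f_d,d)$ in (1) and (2) gives
$$E+h(\hat d)\le Q+h(d)+2\langle\xi,\Delta\rangle.$$
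We have $\|\Delta\|^2_{K(\hat d+d)}\le\|\hat f\|^2_{K(\hat d)}+\|f_d\|^2_{K(d)}$, and hence
$$\|\Delta\|^2+\|\Delta\|^2_{K(\hat d+d)}\le2E+2Q.$$
The left side equals $\Delta^\top S(\hat d+d)^+\Delta$. The Cauchy–Schwarz inequality therefore gives
$$2\langle\xi,\Delta\rangle\le4\xi^\top S(\hat d+d)\xi+(E+Q)/2,$$
which proves (16).

For $0\preceq S\preceq I$,
$$\mathbb E\exp(\xi^\top S\xi/4)=\det(I-S/2)^{-1/2}\le\exp(\operatorname{tr}S/2).$$
Now apply $\mathbb E\max_uX_u\le16\log\sum_u\mathbb Ee^{X_u/16}$ to $X_u=4\xi^\top S(u+d)\xi-h(u)$. This gives (17). ∎

We apply the lemma on a grid. Fix $D\ge1$, give zero kernels weight zero, and rescale the other kernels so that $\operatorname{tr}K_m=1$. This changes neither $\Gamma$ nor the class of separable estimators. Let
$$T=\{0\}\cup\{2^j/M:0\le j<J\},\qquad J=1+\lceil\log_2(Me^{8D})\rceil,\qquad\kappa=\log(MJ).$$
Then $\kappa\lesssim\log(eMD)$. Writing $\|u\|_0$ for the number of nonzero entries of $u$, we have
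$$\sum_{u\in T^M}e^{-\kappa\|u\|_0}\le(1+1/M)^M\le e,\qquad\min\{M,D\}\,\kappa\lesssim D\log(eM).\tag{18}$$
When $D>M$, the second bound uses that $\log(ex)/x$ decreases for $x\ge1$.

**Lemma 10.** *If $\Gamma(f^*)\le D$ and $\Lambda\ge1$, there is $d\in T^M$ such that*
$$Q_{f^*}(d)\le2\Lambda D,\qquad\ell(d)\le17D,\qquad\|d\|_0\le1+\frac{6D}{\log(1+\Lambda)}.$$

**Proof.** Let $d^0$ attain $\Gamma(f^*)$, and apply Lemma 8 to $d^0/\Lambda$. Then $k\le7D$. By (12), also $k\le1+6D/\log(1+\Lambda)$. The resulting $d'$ satisfies
$$Q_{f^*}(d')\le2Q_{f^*}(d^0/\Lambda)\le2\Lambda D,\qquad \ell(d')\le8D.$$
Since $\log(1+d'_m)\le\ell(d')$, each entry of $d'$ can be rounded up to a point of $T$. The rounded vector $d$ has the same support, and $d'_m\le d_m\le2d'_m+1/M$. Hence $Q_{f^*}(d)\le Q_{f^*}(d')$ and $\ell(d)\le2\ell(d')+1\le17D$. ∎

### 4.3 Matching bounds

Define the worst-case risk of the best separable estimator by
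$$R_{\rm sep}(M,N,D)=\sup_{K_1,\dots,K_M}\ \inf_{\hat f\text{ separable}}\ \sup_{\Gamma(f^*)\le D}\mathbb E\|\hat f-f^*\|^2 .$$

**Theorem 11.** *If $\log^2(eM)\le D\le N$, then*
$$R_{\rm sep}(M,N,D)\asymp\rho:=\min\Big\{\frac{\sqrt M\,D}{\log(eM)},\ \frac{D^2}{\log^2(eD)},\ N\Big\}.$$
*The upper bound is attained by a hierarchical MAP estimator with $C=1$. On the kernels that give the lower bound, empirical Bayesian MKL has risk $\lesssim D$ whenever $\Gamma(f^*)\le D$.*

**Proof.** *Upper bound.* Given a subspace $U$, let $P$ project onto $U^\perp$, and define
$$h_m(t)=8\nu(tPK_mP)+16\kappa\,\mathbf 1\{t>0\}\quad(t\in T),\qquad h_m(t)=\infty\quad(t\notin T).$$
By subadditivity and (11),
$$\operatorname{tr}S(u+d)\le\nu(K(d))+\dim U+\sum_m\nu(u_mPK_mP).$$
Also $\nu(K(d))\le\ell(d)/\log2$ by (12). For $h=\sum_mh_m$ and the vector $d$ of Lemma 10, (17) and (18) now give
$$\mathbb E\|\hat f-f^*\|^2\lesssim\Lambda D+\kappa\|d\|_0+\dim U+\sum_m\nu(d_mPK_mP).\tag{19}$$
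We obtain each term of $\rho$ from a different choice of regularizer.

For the first term, take $\Lambda=1$, and take $U$ from Lemma 7 with $17D$ in place of $D$. Then $\|d\|_0\lesssim\min\{M,D\}$. By (18) and (19), the risk is
$$\lesssim D\log(eM)+\frac{\sqrt M D}{\log(eM)}\lesssim\frac{\sqrt M D}{\log(eM)}.$$

For the second term, take $\Lambda=\sqrt D$ and $U=\{0\}$. Put $q=17D/\log(1+\sqrt D)\asymp D/\log(eD)$. Then $\|d\|_0\lesssim q$ and $\Lambda D\lesssim q^2$. The assumption $\log(eM)\le\sqrt D$ gives $\kappa\lesssim q$. By (13),
$$\sum_m\nu(d_mK_m)\le\|d\|_0\,q+\Lambda q\lesssim q^2.$$
Thus (19) is $\lesssim q^2$.

For the third term, let $h_m$ be zero on $T$ and infinite elsewhere. Use (16) with $S\preceq I$, and take $\Lambda=1$ in Lemma 10. The risk is at most $6D+8N\lesssim N$.

*Lower bound.* The function $x/\log(1+x)$ is increasing. Let $s$ be the largest integer with $s\ge s_0$ and
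$$\frac{sD}{\log(1+s)}\le\frac\rho4.\tag{20}$$
If there is no such integer, then $\rho\lesssim D$. In that case take all kernels to be zero. Then $\Gamma(f^*)=\|f^*\|^2$ and $\hat f=0$, so the worst-case risk is $D$.

Otherwise put $n=\lfloor D/(4\log(1+s))\rfloor$. The three terms of $\rho$ in (20) give the following constraints.

- The first term gives $s\le\sqrt M$.
- The second term gives $s\le D$. Hence $\log(1+s)\le\log(eD)$, so $s\log(1+s)\le D/4$ and $s\le n$.
- The third term gives $s(n+s)\le2sn\le N$.

We can therefore use Example 3, padded with zero kernels and unused coordinates. Maximality of $s$ gives $sD/\log(1+s)\ge\rho/8$, so $sn\ge\rho/64$.

For a target in Theorem 3(a), put weight $s$ on every kernel of the active cluster. This shows that
$$\Gamma(f^*)\le16r^2+n\log(1+s^2)+s\log(1+s)\le4n\log(1+s)\le D.$$
Theorem 3(a) now gives the lower bound $\gtrsim sn\gtrsim\rho$.

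The last claim follows from Theorem 5(a) and $s\le D$. Unused coordinates contribute equally to the squared error and to $\Gamma$. ∎

The same tools give a much smaller risk when the log-determinant is allowed. The regularizer below is a kernel analogue of the coding complexity of Huang et al. (2011), which counts the union of the selected groups once.

**Corollary 12 (Log-determinant regularizer).** *For any kernels and $D\ge1$, let $h(u)=8\ell(u)+16\kappa\|u\|_0$ on $T^M$, and let $h=\infty$ elsewhere. Then (2) has risk $\lesssim D\log(eM)$ whenever $\Gamma(f^*)\le D$.*

**Proof.** Use $\operatorname{tr}S(u+d)\le\ell(u)+\ell(d)$ in (17). Take $d$ from Lemma 10 with $\Lambda=1$, and apply (18). ∎

Table 1 collects the bounds.

| Problem | Best separable regularizer | Log-determinant regularizer |
|---|---|---|
| Gaussian process target of Corollary 6 | $\gtrsim N$ (hierarchical MAP) | $\asymp\sqrt N$ (any stationary point, $h=\ell$) |
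| Extremal kernels, $\Gamma(f^*)\le D$ | $\asymp\rho$ | $\lesssim D$ (global minimizer, $h=\ell$) |
| Arbitrary kernels, $\Gamma(f^*)\le D$ | $\lesssim\rho$ | $\lesssim D\log(eM)$ (Corollary 12) |

*Table 1: Risk with and without separability. The last two rows assume $\log^2(eM)\le D\le N$.*

## 5 Conclusion

We have shown that the nonseparability of empirical Bayesian MKL has a statistical effect that no separable hyper-prior reproduces. On a simple family of overlapped linear kernels, the error per sample of empirical Bayesian MKL is $O(N^{-1/2})$, while that of hierarchical MAP estimation stays bounded away from zero. Nonconvex penalties, global optimization and oracle tuning do not close the gap. We have also determined the worst case up to constants. Relative to the complexity $D$ of the target, separability costs the factor $\min\{\sqrt M/\log(eM),\ D/\log^2(eD),\ N/D\}$.

The results concern a fixed design, the quadratic loss and Gaussian noise of known variance. We have not optimized the constants. We do not claim that unmodified empirical Bayesian MKL is good for all kernels, since Corollary 12 enlarges the log-determinant term and adds a sparsity penalty. There is thus no conflict with the experiments of Tomioka and Suzuki (2010). The estimators of Section 4 serve to locate the statistical limit, and we make no claim about their computational cost. It would be useful to have an efficiently computable measure of overlap that tells, for given kernels, whether a separable regularizer is sufficient.

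## Appendix A. Proof of Lemma 8

We use the lower barrier of Batson et al. (2012). Put
$$A=I+K(d),\qquad B_m=d_mA^{-1/2}K_mA^{-1/2},\qquad S=\sum_mB_m=I-A^{-1},\qquad\tau=\operatorname{tr}S.$$
If $\tau=0$, take $d'=0$. Otherwise discard the indices with $B_m=0$, and let $w_m=\tau/\operatorname{tr}B_m$. Then $\sum_m1/w_m=1$.

Define $\Phi(Y)=\operatorname{tr}(SY^{-1})$. The matrix $Y=\tau I$ satisfies $Y\succ0$ and $\Phi(Y)\le1$. We show that, for a suitable $m$, the step
$$Y\mapsto Y-S/3+w_mB_m$$
preserves these two properties.

Let $\mu_j\in[0,1]$ be the eigenvalues of $Y^{-1/2}SY^{-1/2}$. Then $Y'=Y-S/3$ is positive definite, and $SY'^{-1}$ has eigenvalues $\mu_j'=\mu_j/(1-\mu_j/3)$. Hence
$$\Phi(Y')\le\frac32,\qquad\Phi(Y')-\Phi(Y)=\frac13\sum_j\mu_j\mu'_j\le\frac13\sum_j\mu_j'^2.$$
The Woodbury identity and the bound $B_m^{1/2}Y'^{-1}B_m^{1/2}\preceq\operatorname{tr}(B_mY'^{-1})I$ give
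$$\Phi(Y')-\Phi(Y'+w_mB_m)\ge\frac{\operatorname{tr}(SY'^{-1}B_mY'^{-1})}{1/w_m+\operatorname{tr}(B_mY'^{-1})}.$$
The numerators sum over $m$ to $\sum_j\mu_j'^2$, and the denominators sum to $1+\Phi(Y')\le5/2$. Some ratio is therefore at least $\frac25\sum_j\mu_j'^2$. For that $m$, we have $\Phi(Y'+w_mB_m)\le\Phi(Y)$, as required.

Perform $k=\lceil6\tau\rceil$ steps, and let $W$ be the sum of the chosen matrices $w_mB_m$. Then $\operatorname{tr}W=k\tau$ and $\tau I-kS/3+W\succ0$. It follows that
$$W/\tau\succeq2S-I=I-2A^{-1}.$$
The matrix $A^{1/2}WA^{1/2}/\tau$ equals $K(d')$ for some $d'\ge0$ with at most $k$ nonzero entries. The last display gives $A\preceq2I+K(d')\preceq2(I+K(d'))$. Finally,
$$\ell(d')\le\log\det(A+K(d'))=\ell(d)+\log\det(I+W/\tau)\le\ell(d)+k.\qquad∎$$
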